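# Locating the Optimal Thresholds for Covert Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner needs a prescribed number of successful gradient updates from a Markovian oracle, and every learning query leaks information to an eavesdropper. Jain and Krishnamurthy (2023) showed that it is optimal to learn exactly when the number of outstanding updates reaches a threshold, but their theorem does not locate that threshold. We determine it up to an additive constant. With $n$ queries left, the threshold is $\theta n+O(1)$, where $\theta$ is the point at which two explicit large deviation rate functions cross. The slope does not depend on the terminal cost, and depends on the privacy costs only through the ranking of oracle states by cost per successful update. The result holds for every irreducible oracle, every finite set of learning actions and every convex terminal cost of subexponential growth. It implies that, for long horizons, the optimal policy is monotone in the oracle state without any stochastic dominance assumption. We also give a policy within $\varepsilon$ of the optimal total cost whose construction does not depend on the horizon.

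## 1 Introduction

### 1.1 Main Results

A learner has $n$ queries left and still needs $m$ successful updates. The oracle state $i$ follows a Markov chain with matrix $P$. A learning query costs $c_i$ in privacy and succeeds with probability $g_i$. An obfuscating query is free and makes no progress. Updates missing at the deadline are charged a convex cost. Theorem 2 of Jain and Krishnamurthy (2023) says that it is optimal to learn when $m\ge\chi_n(i)$, for some threshold $\chi_n(i)$. Where is this threshold?

Call $r_i=c_i/g_i$ the price of state $i$. Let $I_a$ be the rate function of the number of successes obtained by learning in all states strictly cheaper than $i$. Let $I_b$ be the rate function when states of price $r_i$ are used too, and let $\mu_a<\mu_b$ be the two mean success rates. If $r_i$ is low enough that learning in state $i$ is ever worthwhile, we prove that

$$
\sup_{n\ge1}|\chi_n(i)-\theta_i n|<\infty,\qquad \theta_i=\inf\{x\in[\mu_a,\mu_b]: I_b(x)<I_a(x)\}. \tag{1}
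$$

**Contributions:**

- Theorem 1 proves (1), and its analogue for any finite set of learning actions. When $0<\theta_i<1$, the order of the error is best possible. For an i.i.d. oracle the slope has the closed form (7).
- Corollary 1 shows that the thresholds are eventually ordered by price and separate linearly in $n$.
- Theorem 2 uses straight-line thresholds until $T$ queries remain, and exact thresholds afterwards. The excess cost is exponentially small in $T$, uniformly in the horizon and the workload.

| Work | Environment | Conclusion |
|---|---|---|
| Jain and Krishnamurthy (2023, 2024) | Markov | The optimal policy has thresholds |
| Arlotto and Gurvich (2019) | i.i.d. | A heuristic with slope $(\mu_a+\mu_b)/2$ has bounded regret |
| Banerjee, Erera and Toriello (2024) | Poisson | Heuristics with any slope in $(\mu_a,\mu_b)$ have bounded regret |
| Theorem 1 | Irreducible Markov | The optimal thresholds equal $\theta n+O(1)$, with $\theta$ explicit |

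*Table 1: Earlier results give the shape of the optimal policy or the performance of linear heuristics. Theorem 1 locates the optimal policy itself.*

### 1.2 Motivation and Related Works

The threshold decides when the learner starts to expose its true iterates in a given oracle state. A formula for it shows which model parameters matter for this decision.

**Covert optimization and monotone policies:** The model is due to Jain and Krishnamurthy (2023), who build on the scheduling analysis of Ngo and Krishnamurthy (2009). Their theorem assumes a stochastically monotone oracle and ordered costs. Jain and Krishnamurthy (2024) add incentives and obtain monotonicity from interval dominance. Inequalities like those in our Lemma 1 are familiar in revenue management (see Lu, 2018), and we claim no novelty for that lemma.

**Linear threshold rules:** With an i.i.d. oracle, certain success and a linear terminal cost, the model is the multi-secretary problem with finitely many types. Arlotto and Gurvich (2019) obtain bounded regret there using midpoint slopes. Banerjee, Erera and Toriello (2024) analyze linear rules, which they attribute to Hodge, for a whole interval of slopes. The Bayes selector of Vera and Banerjee (2021) weighs the probabilities that each action is wrong in hindsight, a balance similar to (1). Regret bounds of this kind do not identify the optimal thresholds, since many slopes achieve them. To our knowledge, (1) is new even for the multi-secretary problem.

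**Origin of the techniques:** Lemma 2 is a form of the entropy inequalities for monotone difference schemes (Crandall and Majda, 1980). Locating a front to $O(1)$ with a walk killed at a moving barrier is the method of Bramson (1978) and Hamel et al. (2013). Here we couple two such walks by an induction. Ballot asymptotics for Markov walks are proved by Grama, Lauvergnat and Le Page (2020) under a non-lattice hypothesis. Our walks are lattice and may be periodic, so we prove the bounds we need, using the classical three-block decomposition and cyclic shifts as in Spitzer (1956).

### 1.3 Organization

Section 2 sets up the Markov decision process (MDP). Section 3 states the structural results and the algorithm, and Section 4 gives examples. All proofs are in the Appendix.

**Limitations:** The constants depend on the model and are not computed. The oracle state is observed and the parameters are known. Privacy costs may not vary with $m$ or $n$, as they do in Jain and Krishnamurthy (2024). The infinite horizon constrained problem is not treated.

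## 2 Covert Stochastic Gradient Descent as a Finite Horizon MDP

In each of $N$ rounds the learner sends either its true iterate or a decoy. A round is a successful update if the true iterate was sent and the response is accurate enough to use. The learner wants $M$ successful updates.

The oracle state lies in $\{1,\dots,W\}$, and the action set $\mathcal U$ is finite, with $0=\texttt{obfuscate}$. In state $i$, action $u$ costs $c(i,u)$ and succeeds with probability $g(i,u)\in[0,1]$, independently of the next oracle state. If $m$ updates are outstanding at the end, the learner pays $l(m)$. We use the following assumptions.

**(C1)** $c(i,0)=g(i,0)=0$, and $c(i,u)>0$ for $u\ne0$.

**(C2)** $l$ is nondecreasing and convex on $\{0,1,\dots\}$, with $l(0)=0$.

**(C3)** $P$ is irreducible. Its stationary distribution is denoted by $\pi$.

**(C4)** $l(m)=O(e^{\epsilon m})$ for every $\epsilon>0$.

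Thresholds exist under (C1–2) alone. Assumptions (C3–4) are used to locate them. The model of Jain and Krishnamurthy (2023) is the *binary model* $\mathcal U=\{0,1\}$, for which we write $c_i=c(i,1)$, $g_i=g(i,1)$ and $r_i=c_i/g_i$.

Set $V_n(i,m)=0$ for $m\le0$. For $m\ge1$, the value function satisfies $V_0(i,m)=l(m)$ and

$$
V_n(i,m)=\min_{u}\Big\{c(i,u)+\sum_jP_{ij}\big[g(i,u)V_{n-1}(j,m-1)+(1-g(i,u))V_{n-1}(j,m)\big]\Big\}. \tag{2}
$$

The optimal policy $\nu^*$ takes a minimizing action. Among tied actions it takes one with the smallest success probability, so ties favor obfuscation.

## 3 Locating the Thresholds of the Optimal Policy

### 3.1 Marginal Costs and Critical Prices

For $m\in\mathbb Z$ and $z\in\mathbb R$, define

$$
\Delta_n(i,m)=V_n(i,m)-V_n(i,m-1),\qquad \bar\Delta_n(i,m)=\sum_jP_{ij}\Delta_{n-1}(j,m),
$$

$$
H_i(z)=\max_u\{g(i,u)z-c(i,u)\}.
$$

We write $\Delta_0(m)$ for $\Delta_0(i,m)$. Since $H_i(0)=0$, equation (2) gives, for all $m\in\mathbb Z$,

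$$
V_n(i,m)=\sum_jP_{ij}V_{n-1}(j,m)-H_i(\bar\Delta_n(i,m)). \tag{3}
$$

The function $H_i$ is convex and piecewise linear. Let $a_i(z)\le b_i(z)$ be its left and right derivatives, and collect them in vectors $a(z),b(z)\in[0,1]^W$. The action chosen by $\nu^*$ has success probability $a_i(\bar\Delta_n(i,m))$.

**Definition 1 (Critical price and threshold).** A number $z$ is a *critical price* if $a(z)\neq b(z)$. Its threshold is

$$
\chi_n(i,z)=\min\{m:\bar\Delta_n(i,m)>z\},\qquad \min\emptyset=\infty .
$$

There are finitely many critical prices, and they are positive by (C1). In the binary model they are the finite $r_i$. There we write $\chi_n(i)=\chi_n(i,r_i)$, and

$$
a_j(r_i)=g_j\mathbf 1\{r_j<r_i\},\qquad b_j(r_i)=g_j\mathbf 1\{r_j\le r_i\}. \tag{4}
$$

**Lemma 1 (Threshold structure).** Under (C1–2), for every $P$,

$$
\Delta_n(i,m-1)\le\Delta_{n+1}(i,m)\le\Delta_n(i,m).
$$

Hence the action of $\nu^*$ has success probability at least $b_i(z)$ if $m\ge\chi_n(i,z)$, and at most $a_i(z)$ otherwise. Moreover, $\chi_n(i,z)\le\chi_{n+1}(i,z)\le\chi_n(i,z)+1$.

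Put $\lambda=\lim_{m\to\infty}\Delta_0(m)\in[0,\infty]$. By Lemma 1, all thresholds of a price $z\ge\lambda$ are infinite. It remains to treat $z<\lambda$, for which we set $m_z=\min\{m:\Delta_0(m)>z\}$.

### 3.2 Rate Functions

For $p\in[0,1]^W$, let $S_n^p$ count the successes in $n$ rounds when state $i$ yields a success with probability $p_i$. With $\rho$ denoting the spectral radius, define

$$
A_p(s)_{ij}=(1-p_i+p_ie^s)P_{ij},\qquad \Lambda_p(s)=\log\rho(A_p(s)),\qquad I_p(x)=\sup_{s\in\mathbb R}\{sx-\Lambda_p(s)\}. \tag{5}
$$

The rate function $I_p$ vanishes only at $\mu_p=\sum_i\pi_ip_i$.

**Definition 2 (Crossing slope).** For $a\le b$ with $a\ne b$,

$$
\theta(a,b)=\inf\{x\in[\mu_a,\mu_b]:I_b(x)<I_a(x)\}. \tag{6}
$$

The set in (6) contains $\mu_b$. If $P$ has a positive diagonal, $a\ne\mathbf0$ and $b\ne\mathbf1$, then $\theta(a,b)$ is the unique root of $I_a=I_b$ in $(\mu_a,\mu_b)$, by Lemma 3 in the Appendix. If in addition the oracle is i.i.d., then $I_p$ is a Bernoulli relative entropy, and

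$$
\theta(a,b)=\log\frac{1-\mu_a}{1-\mu_b}\Big/\log\frac{\mu_b(1-\mu_a)}{\mu_a(1-\mu_b)}. \tag{7}
$$

This is the cutoff of Chernoff's (1952) test between two coins with biases $\mu_a$ and $\mu_b$.

### 3.3 Structural Results

**Theorem 1 (Location of the optimal thresholds).** Assume (C1–4). Let $z<\lambda$ be a critical price and let $\theta=\theta(a(z),b(z))$. There is a constant $K$ such that

$$
|\chi_n(i,z)-\theta n|\le K\qquad\text{for all } n\ge1 \text{ and all } i.
$$

If all success probabilities are less than one, the tie-breaking rule is irrelevant: every optimal action has success probability at least $b_i(z)$ when $m\ge\theta n+K$, and at most $a_i(z)$ when $m\le\theta n-K$.

The idea of the proof is as follows. For $\mu_a<m/n<\mu_b$, the marginal cost $\Delta_n(i,m)$ is exponentially close to $z$. It is pulled below $z$ by the rare event that cheaper opportunities suffice. It is pushed above $z$ by the rare event that opportunities of price at most $z$ do not suffice. The threshold lies where these effects balance. When the rate functions cross in the interior of their domains, both effects carry the same factor $n^{-3/2}$, which is why there is no logarithmic correction.

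**Sharpness.** If $0<\theta<1$, then $\chi_n-\theta n$ cannot converge, because $\chi_{n+1}-\chi_n\in\{0,1\}$. Some growth condition on $l$ is also necessary. If all success probabilities are at most $\gamma<1$, then (8) below gives $\Delta_n(i,m)\ge(1-\gamma)^n\Delta_0(m)$. For $l(m)=e^{m^2}-1$, every threshold is therefore $O(\sqrt n)$.

In the binary model write $\theta_i=\theta(a(r_i),b(r_i))$. By (4), changing the costs without changing the ranking of the prices leaves these slopes unchanged.

**Corollary 1 (Monotonicity in the oracle state).** Consider the binary model under (C1–4), with all $g_i\in(0,1)$. If $r_i<r_j<\lambda$, then $\theta_i<\theta_j$ and

$$
\chi_n(j)-\chi_n(i)=(\theta_j-\theta_i)n+O(1).
$$

In particular, if $r_1>\dots>r_W$, there is $n_0$ such that the action of $\nu^*$ is nondecreasing in the oracle state for all $n\ge n_0$ and all $m$.

Jain and Krishnamurthy (2023) observed this ordering numerically in their infinite horizon problem. Corollary 1 proves its counterpart for long finite horizons.

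### 3.4 Structured Linear Threshold Algorithm

Consider the binary model with all $g_i\in(0,1)$.

> **Algorithm 1.** *Input:* the model and an integer $T\ge0$.
>
> 1. If $r_i\ge\lambda$, set $\hat\chi_n(i)=\infty$.
> 2. If $r_i=\min_jr_j<\lambda$, set $\hat\chi_n(i)=m_{r_i}$.
> 3. For every other state, set $\hat\chi_n(i)=\theta_in+m_{r_i}+W$.
> 4. With $n>T$ queries left, learn if and only if $m\ge\hat\chi_n(i)$. With $n\le T$ left, follow $\nu^*$.

**Theorem 2 (Horizon-free near-optimality).** Assume (C1–4). Let $J$ be the minimum of $I_{b(r_i)}(\theta_i)$ over the states in step 3. Then $J>0$, and the expected total cost of Algorithm 1 is at most $V_N(i,M)+Ce^{-JT}$, where $C$ does not depend on $N$, $M$, $T$ or $i$. If there is no state in step 3, the algorithm is optimal.

By Lemma 1, the finite thresholds for $n\le T$ satisfy $\chi_n(i)\le m_{r_i}+T$. For a fixed model they can thus be computed from (2) in $O(T^2)$ operations. Once the slopes are known, an additive error $\varepsilon$ requires $O(\log^2(1/\varepsilon))$ operations, for all $N$ and $M$ at once.

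## 4 Examples in a Federated Setting

**Markovian participation:** The hate speech experiment of Jain and Krishnamurthy (2023) uses

$$
P=\begin{pmatrix}0.8&0.2&0\\0.3&0.5&0.2\\0&0.2&0.8\end{pmatrix},\qquad g=(0.1,\ 0.43,\ 0.95),
$$

so $\pi=(3,2,2)/7$. Take any costs $c_1\ge c_2\ge c_3>0$ and any $l$ satisfying (C2) and (C4) with $\lambda>r_1$, such as $l(m)=m^2$. All these choices give the same slopes, and

$$
\theta_3=0,\qquad \frac{1.9}{7}<\theta_2<\frac{2.76}{7}<\theta_1<\frac{3.06}{7}.
$$

Only the best state has a bounded threshold. Replacing one such choice of costs by another moves each threshold by an amount that is bounded in $n$.

**Independent participation:** Suppose a good round has probability $1/9$ and $g=0.9$, a bad round has $g=0.45$, and the costs are equal. For the bad state, $\mu_a=0.1$ and $\mu_b=0.5$. Formula (7) gives $\theta=\log1.8/\log9\approx0.2675$. The midpoint slope is $0.3$, so the midpoint rule misses the optimal threshold by an amount linear in $n$.

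## 5 Conclusion

The optimal thresholds for covert learning stay within a constant of straight lines. In the binary model, their slopes are determined by the oracle statistics and the ranking of prices. The thresholds are consequently ordered by price for long horizons, and exact dynamic programming is needed only near the deadline. Open questions include the finer behavior of the bounded offset, hidden oracle states and privacy costs that depend on past queries.

## Appendix: Proofs

The oracle chain is $X_0,X_1,\dots$, and $\mathbb P_i$ means $X_0=i$. We write $x^-=\max(-x,0)$. The letter $C$ denotes positive constants that depend only on the fixed data, and $\asymp$ denotes two-sided bounds with such constants. Define

$$
\mathcal T_pf(i,m)=\sum_jP_{ij}\big[(1-p_i)f(j,m)+p_if(j,m-1)\big]=\mathbb E_if(X_1,m-S^p_1).
$$

### A.1 Proof of Lemma 1, and two comparison inequalities

Taking differences in (3) gives

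$$
\Delta_n(i,m)=\Phi_i\big(\bar\Delta_n(i,m-1),\bar\Delta_n(i,m)\big),\qquad \Phi_i(x,y)=y-H_i(y)+H_i(x). \tag{8}
$$

The slopes of $H_i$ lie in $[0,1]$, so $\Phi_i$ is nondecreasing in both arguments. The map $\Delta_{n-1}\mapsto\Delta_n$ therefore preserves order, and it commutes with shifts in $m$. Since $\Phi_i(x,x)=x$ and $\Delta_0$ is nondecreasing on $\mathbb Z$,

$$
\Delta_0(m-1)\le\Delta_1(i,m)\le\Delta_0(m).
$$

Applying the map $n$ times proves the inequalities of Lemma 1. In particular $\bar\Delta_n(i,\cdot)$ is nondecreasing. The other claims follow from Definition 1, because $a_i(y)\ge b_i(z)$ for $y>z$ and $a_i(y)\le a_i(z)$ for $y\le z$. ∎

**Lemma 2 (Comparison with fixed rules).** For every $w\in\mathbb R$ and $n\ge1$,

$$
\Delta_n\wedge w\ge\mathcal T_{a(w)}(\Delta_{n-1}\wedge w),\qquad \Delta_n\vee w\le\mathcal T_{b(w)}(\Delta_{n-1}\vee w).
$$

*Proof.* Let $x\le y$, $x'=x\wedge w$ and $y'=y\wedge w$. To the left of $w$, the slopes of $H_i$ are at most $a_i(w)$. Hence

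$$
\Phi_i(x,y)\ge\Phi_i(x',y')\ge(1-a_i(w))y'+a_i(w)x'.
$$

The right side is at most $w$, so it is also a lower bound for $\Phi_i(x,y)\wedge w$. Insert this in (8), and use $\bar\Delta_n(i,m)\wedge w\ge\sum_jP_{ij}(\Delta_{n-1}(j,m)\wedge w)$. This proves the first inequality.

For the second, take $x'=x\vee w$ and $y'=y\vee w$. To the right of $w$ the slopes are at least $b_i(w)$, and every inequality above reverses with $b_i(w)$ in place of $a_i(w)$. ∎

### A.2 Rate functions and change of measure

Fix $p$. An *edge* is a triple $(i,\xi,j)$ with label $\xi\in\{0,1\}$ and positive weight, where

$$
q(i,1,j)=p_iP_{ij},\qquad q(i,0,j)=(1-p_i)P_{ij}.
$$

The weight of a path is the product of its edge weights, and $S_n^p$ is the sum of its labels. Let $\underline p$ and $\overline p$ be the smallest and largest mean labels of closed paths.

Let $h>0$ be the right Perron vector of $A_p(s)$. The tilted weights $q(i,\xi,j)e^{s\xi-\Lambda_p(s)}h_j/h_i$ define an irreducible chain with law $\tilde{\mathbb P}$. We use the following standard facts (Asmussen, 2003, Chapter XI.2). The function $\Lambda_p$ is convex and analytic. Under $\tilde{\mathbb P}$, the stationary mean label is $\Lambda_p'(s)$. Solving the Poisson equation gives a function $v$ for which $S_t^p-t\Lambda_p'(s)+v(X_t)$ is a martingale. Its increments have stationary mean square $\Lambda_p''(s)$, which is the asymptotic variance of $S_t^p$.

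If $\Lambda_p'(s)=\theta$ and $Y_t=S_t^p-\theta t$, then every event $E$ determined by the first $n$ steps satisfies

$$
\mathbb P_i(E)=e^{-nI_p(\theta)}\,\tilde{\mathbb E}_i\big[e^{-sY_n}\,h_i/h_{X_n};\,E\big]. \tag{9}
$$

Also, $A_{\mathbf1-p}(s)=e^sA_p(-s)$, so

$$
I_{\mathbf1-p}(x)=I_p(1-x). \tag{10}
$$

**Lemma 3 (Rate function).**

(a) Almost surely, $\underline p\,n-W\le S_n^p\le\overline p\,n+W$.

(b) $I_p$ is finite and continuous on $[\underline p,\overline p]$ and infinite elsewhere. It vanishes at $\mu_p$, decreases strictly on $[\underline p,\mu_p]$ and increases strictly on $[\mu_p,\overline p]$.

(c) For each $\theta\in(\underline p,\overline p)$ there is $s$ with $\Lambda_p'(s)=\theta$. It has the sign of $\theta-\mu_p$, and $\Lambda_p''(s)>0$.

*Proof.* Let $\psi_i$ be the minimum of $\sum(\xi-\underline p)$ over finite paths from $i$, including the empty path. Deleting a cycle does not increase this sum, so $-W\le\psi_i\le0$. This gives the lower bound in (a).

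Every edge has reduced label $\xi^*=\xi-\underline p+\psi_j-\psi_i\ge0$. Call the edge *tight* if $\xi^*=0$, and let $B_{ij}$ be the total weight of tight edges from $i$ to $j$. A closed path with mean $\underline p$ consists of tight edges, so $\rho(B)>0$.

The matrix with entries $\sum_\xi q(i,\xi,j)e^{s\xi^*}$ is similar to $e^{-s\underline p}A_p(s)$, and it decreases to $B$ as $s\downarrow-\infty$. Thus $\Lambda_p(s)-s\underline p\downarrow\log\rho(B)$. It follows that

$$
I_p(\underline p)=-\log\rho(B),\qquad I_p=\infty\ \text{ on }(-\infty,\underline p),\qquad \Lambda_p'(-\infty)=\underline p. \tag{11}
$$

Replacing $p$ by $\mathbf1-p$ gives the corresponding statements at $\overline p$, and the upper bound in (a).

The function $I_p$ is convex and lower semicontinuous, and it is finite on $[\underline p,\overline p]$, so it is continuous there. It is nonnegative and vanishes only at $\Lambda_p'(0)=\mu_p$. Convexity now gives (b).

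If $\Lambda_p''(s)=0$, the martingale increment vanishes on every edge. Every closed path then has mean $\Lambda_p'(s)$, so $\underline p=\overline p$. Thus, when $\underline p<\overline p$, we have $\Lambda_p''>0$ and $\Lambda_p'$ increases from $\underline p$ to $\overline p$. This proves (c). ∎

**Lemma 4 (Position of the slope).** The slope $\theta=\theta(a,b)$ has both of the following properties.

(a) Either $\theta=\underline b$, or $\underline b<\theta<\mu_b$.

(b) Either $\theta\ge\overline a$, or else $\mu_a<\theta<\overline a$ and $I_b(\theta)\le I_a(\theta)$.

*Proof.* On the set in (6), $I_b$ is finite, so $\theta\ge\underline b$. If $\theta>\underline b$, then $\underline b<\mu_b$ and $I_b(x)\to0$ as $x\uparrow\mu_b$. Since $I_a$ is positive and nondecreasing on $(\mu_a,\mu_b]$, we get $\theta<\mu_b$.

If $\theta<\overline a$, approach $\theta$ through the set in (6). Continuity gives $I_b(\theta)\le I_a(\theta)$. This excludes $\theta=\mu_a$, because $I_a(\mu_a)=0<I_b(\mu_a)$. ∎

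### A.3 Ballot estimates

**Lemma 5 (Ballot bounds).** Let $\theta\in(\underline p,\overline p)$, and tilt so that $\Lambda_p'(s)=\theta$. Let $Z_t=\pm(S^p_t-\theta t)$, with either fixed sign. There is $L_0\ge0$ such that, for all $i$, all $n\ge0$ and all $x,y\ge0$,

$$
\tilde{\mathbb P}_i\Big(\min_{t\le n}Z_t\ge-x,\ x+Z_n\in[y,y+1]\Big)\le\frac{C(1+x)(1+y)}{(n+1)^{3/2}}, \tag{12}
$$

$$
\tilde{\mathbb P}_i\Big(\min_{t\le n}Z_t\ge-L_0,\ Z_n\le L_0\Big)\ge\frac{1}{C(n+1)^{3/2}}. \tag{13}
$$

*Proof.* The walk $Z$ has increments in $[-1,1]$, zero drift and asymptotic variance $\sigma^2=\Lambda_p''(s)>0$. In this proof all weights are tilted weights.

**Step 1: Staying above a level.** We show that, for $n\geq 1$,

$$
\tilde{\mathbb P}_i\big(\min_{t\le n}Z_t\ge-x\big)\le C(1+x)/\sqrt n. \tag{14}
$$

We may assume $1+x\le\sqrt n$. There is a martingale $G_t$ with $G_0=0$ and $|G_t-Z_t|\le C$. A second Poisson equation gives $v_2$ such that $G_t^2-\sigma^2t+v_2(X_t)$ is a martingale.

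Let $\zeta$ be the exit time of $Z$ from $[-x,\sqrt n]$. For a suitable constant $C_0$, the variable $U=G_{\zeta\wedge n}+x+C_0$ lies in $[0,C\sqrt n]$. It is at least $\sqrt n$ if the walk exits at the top by time $n$. Since $\tilde{\mathbb E}_iU=x+C_0$, such an exit has probability at most $C(1+x)/\sqrt n$. Moreover,

$$
\sigma^2n\,\tilde{\mathbb P}_i(\zeta>n)\le\sigma^2\tilde{\mathbb E}_i(\zeta\wedge n)\le\tilde{\mathbb E}_iG_{\zeta\wedge n}^2+C\le\tilde{\mathbb E}_iU^2+C\le C(1+x)\sqrt n .
$$

These two bounds prove (14). The argument also applies, with either sign, to the time reversal of the stationary edge process, which has zero drift and the same asymptotic variance.

**Step 2: Local bounds.** Let $d$ be the period of $P$, and put $R(\omega)_{ij}=\tilde{\mathbb E}_i[e^{\mathrm i\omega Z_1};X_1=j]$. The eigenvalues of $R(0)$ on the unit circle are the $d$-th roots of unity, and they are simple. By its block cyclic form, $R(\omega)$ is similar to $e^{2\pi\mathrm i/d}R(\omega)$.

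Choose $\eta\in(0,1]$ small. For $|\omega|\le\eta$, the $d$ leading eigenvalues are then the rotations of an analytic function $\kappa(\omega)=\exp(-\sigma^2\omega^2/2+O(|\omega|^3))$. The other eigenvalues stay in a fixed disc of radius less than one. Hence, for some $\gamma<1$ and uniformly in $|\omega|\le\eta$,

$$
\|R(\omega)^k\|\le Ce^{-k\sigma^2\omega^2/4},\qquad \operatorname{tr}R(\omega)^k=d\,\kappa(\omega)^k+O(\gamma^k)\quad\text{when } d\mid k.
$$

Put

$$
\phi(y)=\Big(\frac{\sin(\eta y/4)}{\eta y/4}\Big)^4,\qquad \phi_1(y)=(1-y^2/L_1^2)\,\phi(y),
$$

with $L_1$ so large that $\int\phi_1>0$. Both functions are integrable, and their Fourier transforms are continuous and supported in $[-\eta,\eta]$.

The function $\phi$ is nonnegative and bounded away from zero on $[0,1]$. Fourier inversion therefore gives

$$
\sup_{i,\,y\in\mathbb R}\tilde{\mathbb P}_i(Z_k\in[y,y+1])\le C\int_{-\eta}^{\eta}\|R(\omega)^k\|\,d\omega\le C/\sqrt k. \tag{15}
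$$

Also $\phi_1\le\mathbf1_{[-L_1,L_1]}$. Thus, as $k\to\infty$ through multiples of $d$,

$$
\sum_i\tilde{\mathbb P}_i(X_k=i,\ |Z_k|\le L_1)\ge\frac1{2\pi}\int\hat\phi_1(\omega)\operatorname{tr}R(\omega)^k\,d\omega=\frac{d\int\phi_1+o(1)}{\sqrt{2\pi\sigma^2k}}. \tag{16}
$$

The last equality follows by rescaling $\omega$ by $\sqrt k$ and using dominated convergence.

**Step 3: Proof of (12).** We may assume $n\ge3$. Split a path in the event into three blocks, the first and last of length $\lfloor n/3\rfloor$.

By (14), the possible first blocks have total weight at most $C(1+x)/\sqrt n$. The last block, read backwards, has partial sums $Z_n-Z_{n-t}\le y+1$. Apply (14) to the reversed walk, and recall that all stationary probabilities are positive. The possible last blocks, over all starting states, then have total weight at most $C(1+y)/\sqrt n$.

Given these two blocks, the middle block has a fixed starting state and its sum lies in a fixed unit interval. By (15), the possible middle blocks have total weight at most $C/\sqrt n$. Multiplying the three bounds proves (12).

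**Step 4: Proof of (13).** Take a closed path of length $k$ with $|Z_k|\le L_1$, and rotate it to start at a time $t^*$ that minimizes $Z_t$. The weight and the total sum are unchanged. Each new partial sum is either $Z_t-Z_{t^*}\ge0$ or $Z_k+Z_t-Z_{t^*}\ge-L_1$.

The rotation map is at most $k$-to-one. By (16), for every large multiple $k$ of $d$ there is therefore a state $j$ with

$$
\tilde{\mathbb P}_j\big(\min_{t\le k}Z_t\ge-L_1,\ Z_k\le L_1\big)\ge C^{-1}k^{-3/2}.
$$

For large $n$, let $k$ be the largest multiple of $d$ with $k\le n-W$. Go from $i$ to $j$ along a fixed path of length at most $W$, realize the event above, and continue arbitrarily until time $n$. There are at most $2W$ extra steps, so (13) holds with $L_0=L_1+2W$. Enlarging $L_0$ covers the finitely many remaining $n$. ∎

**Lemma 6 (Survival below the line).** Let $\theta=\theta(a,b)$. There are $L\ge0$, $\alpha\in\{0,3/2\}$ and, for each initial state $i$, a stopping time $\tau\in\{1,2,\dots,\infty\}$ such that

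$$
S_t^b\le\theta t+L\ \text{ for all finite } t\le\tau,\qquad \mathbb P_i(\tau>n)\asymp(n+1)^{-\alpha}e^{-nI_b(\theta)}.
$$

*Proof.* We treat the two cases of Lemma 4(a).

Suppose $\underline b<\theta<\mu_b$, so that the tilt $s$ is negative. Put $Z_t=\theta t-S_t^b$ and $\tau=\min\{t:Z_t<-L_0\}$. By (9),

$$
\mathbb P_i(\tau>n)\asymp e^{-nI_b(\theta)}\,\tilde{\mathbb E}_i\big[e^{-|s|Z_n};\ \tau>n\big].
$$

By (13), the expectation is at least $C^{-1}(n+1)^{-3/2}$. By (12) with $x=L_0$, it is at most $C(n+1)^{-3/2}\sum_{y=0}^\infty(1+y)e^{-|s|y}$. Take $L=L_0+1$ and $\alpha=3/2$.

Suppose $\theta=\underline b$. Let $B$ be the matrix of tight edges for $p=b$, and choose an irreducible diagonal block $B'$ with $\rho(B')=\rho(B)$. Fix a path of length at most $W$ from $i$ into this block. Let $\tau$ be the first step that departs from this path or, after the path is completed, is not a tight edge within the block.

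Since $B'$ has a positive Perron vector, $\mathbb P_i(\tau>n)\asymp\rho(B)^n$, and this equals $e^{-nI_b(\theta)}$ by (11). Along tight edges, the increments of $S_t^b-\theta t$ telescope to a difference of two values of $\psi$. Take $L=2W+1$ and $\alpha=0$. ∎

### A.4 Proof of Theorem 1

Both sides of the theorem follow from one lemma.

**Lemma 7 (Positivity above the line).** Let $a\le b$, $a\ne b$ and $\theta=\theta(a,b)$. Let $\delta>0$, and let $m_0\ge0$ be an integer. Suppose the functions $F_n:\{1,\dots,W\}\times\mathbb Z\to\mathbb R$ satisfy

$$
F_n\wedge0\ge\mathcal T_a(F_{n-1}\wedge0),\qquad F_n\wedge\delta\ge\mathcal T_b(F_{n-1}\wedge\delta). \tag{17}
$$

Suppose also that $F_0(i,m)\ge\delta$ for $m\ge m_0$, and that $F_0^-(i,m)=O(e^{\epsilon|m|})$ for every $\epsilon>0$. Then there is $K$ such that $F_n(i,m)>0$ whenever $n\ge0$ and $m\ge\theta n+K$.

*Proof.* Take $L$, $\alpha$ and $\tau$ from Lemma 6. Put

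$$
I=I_b(\theta),\qquad w_k=(k+1)^{-3/2}e^{-kI}.
$$

Let $K\ge m_0+L+W$ be an integer, to be fixed at the end. No constant $C$ below depends on $K$ or $n$.

We use induction on $n$. The claim holds for $n=0$. Assume that it holds at all times $k<n$.

**Step 1: The negative part is small near the line.** We show that

$$
F_k^-(i,m)\le\epsilon_Kw_k\qquad\text{for } k<n \text{ and } m\ge\theta k+K-L, \tag{18}
$$

where $\epsilon_K$ does not depend on $n$ and tends to zero as $K\to\infty$. By the first inequality in (17), the process $F_{k-t}^-(X_t,m-S_t^a)$, $0\le t\le k$, is a submartingale.

If $\theta\ge\overline a$, Lemma 3(a) gives $m-S_k^a\ge K-L-W\ge m_0$. The terminal value of the submartingale is then zero, and (18) holds with $\epsilon_K=0$.

Otherwise, Lemmas 3(c) and 4(b) give $s>0$ with $\Lambda_a'(s)=\theta$, and $I_a(\theta)\ge I$. Put $x=\theta k+K-m\le L$ and $Y_t=S_t^a-\theta t$, so that

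$$
m-S_t^a=\theta(k-t)+K-(x+Y_t).
$$

By the induction hypothesis, the submartingale vanishes whenever $x+Y_t\le0$. In particular we may assume $x>0$. Stopping at the first such time gives

$$
F_k^-(i,m)\le\mathbb E_i\Big[F_0^-\big(X_k,K-(x+Y_k)\big);\ \min_{t\le k}(x+Y_t)>0\Big].
$$

The value $y=x+Y_k$ is an integer. The integrand vanishes unless $y>K-m_0$. In that range it is at most $Ce^{s(y-K)/2}$, by the growth assumption on $F_0^-$. Using (9), (12), $x\le L$ and $I_a(\theta)\ge I$, we obtain

$$
F_k^-(i,m)\le Cw_k\sum_{y>K-m_0}(1+y)\,e^{-sy}\,e^{s(y-K)/2}\le C(1+K)e^{-sK}w_k .
$$

This proves (18).

**Step 2: The positive part dominates.** Let $m\ge\theta n+K$. By the second inequality in (17), the process $F_{n-t}(X_t,m-S_t^b)\wedge\delta$, $0\le t\le n$, is a supermartingale. Stop it at $\tau\wedge n$.

On $\{\tau>n\}$ we have $m-S_n^b\ge K-L\ge m_0$, so the stopped value is $\delta$. On $\{\tau=t\}$ with $1\le t\le n$, we have $m-S_t^b\ge\theta(n-t)+K-L$. There the stopped value is at least $-\epsilon_Kw_{n-t}$, by (18). Hence

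$$
F_n(i,m)\ge\delta\,\mathbb P_i(\tau>n)-\epsilon_K\sum_{t=1}^n\mathbb P_i(\tau>t-1)\,w_{n-t}.
$$

For both values of $\alpha$, splitting the sum at $n/2$ gives

$$
\sum_{t=1}^nt^{-\alpha}(n-t+1)^{-3/2}\le C(n+1)^{-\alpha}.
$$

Lemma 6 now yields

$$
F_n(i,m)\ge\big(C^{-1}\delta-C\epsilon_K\big)(n+1)^{-\alpha}e^{-nI}.
$$

Fix $K$ so large that the first factor is positive. This choice does not depend on $n$, so the induction is complete. ∎

*Proof of Theorem 1.* Write $a=a(z)$ and $b=b(z)$. Choose $0<\delta\le\min\{z,\Delta_0(m_z)-z\}$ so that $z$ is the only critical price in $[z-\delta,z+\delta]$. Then $a(z+\delta)=b$ and $b(z-\delta)=a$.

**Above the line.** Put $F_n=\Delta_n-z$. The first inequality of Lemma 2, at $w=z$ and at $w=z+\delta$, gives (17). Also $F_0\ge-z$ everywhere, and $F_0\ge\delta$ for $m\ge m_z$. Lemma 7 gives $K_1$ such that

$$
\Delta_n(i,m)>z\qquad\text{for } m\ge\theta n+K_1. \tag{19}
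$$

**Below the line.** Put $F_n(i,m)=z-\Delta_n(i,n-m)$. The substitution $m\mapsto n-m$ exchanges successes and failures, because

$$
n-m=(n-1)-(m-1),\qquad n-m-1=(n-1)-m.
$$

The second inequality of Lemma 2, at $w=z-v$, therefore reads

$$
F_n\wedge v\ge\mathcal T_{\mathbf1-b(z-v)}(F_{n-1}\wedge v).
$$

Taking $v=0$ and $v=\delta$ gives (17) for the pair $(\mathbf1-b,\mathbf1-a)$. We have $F_0=z\ge\delta$ for $m\ge0$, and (C4) gives the growth bound on $F_0^-$. By (10), $\theta(\mathbf1-b,\mathbf1-a)=1-\theta'$, where

$$
\theta'=\sup\{x\in[\mu_a,\mu_b]:I_a(x)<I_b(x)\}.
$$

Lemma 7 gives $K_2$ such that

$$
\Delta_n(i,m)<z\qquad\text{for } m\le\theta'n-K_2. \tag{20}
$$

**Matching the two slopes.** If $\theta'\ge\theta$, then (20) holds with $\theta$ in place of $\theta'$.

Suppose instead that $\theta'<\theta$. Then $I_a=I_b$ on $(\theta',\theta)$. On this interval $I_a$ is nondecreasing and $I_b$ is nonincreasing, strictly where finite. Both must therefore be infinite there. Together with Lemma 4(a), this forces $\theta=\underline b>0$. For $m\le\theta n-W$, Lemma 3(a) gives $m-S_n^b\le0$ almost surely. Iterating Lemma 2 then gives

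$$
\Delta_n(i,m)\le\mathbb E_i\big[\Delta_0(m-S_n^b)\vee z\big]=z.
$$

In both cases, $\Delta_n(i,m)\le z$ for $m\le\theta n-\max(K_2,W)$. Now $\bar\Delta_n(i,m)$ is an average of the values $\Delta_{n-1}(j,m)$. This bound and (19) thus give $|\chi_n(i,z)-\theta n|\le K$ with $K=\max(K_1,K_2,W)+2$.

If all success probabilities are less than one, then $\underline b=0$, so the case $\theta'<\theta$ cannot occur. Thus $\bar\Delta_n>z$ for $m\ge\theta n+K$, and $\bar\Delta_n<z$ for $m\le\theta n-K$. The success probability of any optimal action is a subgradient of $H_i$ at $\bar\Delta_n(i,m)$, which proves the last assertion. ∎

### A.5 Proof of Corollary 1

Let $b=b(r_i)$. Since all $g_j\in(0,1)$, we have $\underline b=0<\mu_b$, and Lemma 4(a) gives $\theta_i<\mu_b$. By (4), $b\le a(r_j)$, so

$$
\theta_i<\mu_{b}\le\mu_{a(r_j)}\le\theta_j.
$$

Theorem 1 gives the formula for $\chi_n(j)-\chi_n(i)$. States with price at least $\lambda$ have infinite thresholds. Hence $r_1>\dots>r_W$ implies $\chi_n(1)\ge\dots\ge\chi_n(W)$ for all large $n$. ∎

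### A.6 Proof of Theorem 2

Telescoping (2) shows that the excess cost of a policy is the expected sum of its one-step losses. At $(n,i,m)$, with $z=r_i$, the loss is $g_i(\bar\Delta_n(i,m)-z)^+$ for obfuscating and $g_i(z-\bar\Delta_n(i,m))^+$ for learning. Algorithm 1 loses nothing when $n\le T$. It also loses nothing when $z\ge\lambda$, since $\bar\Delta_n\le\lambda$.

Let $z<\lambda$, $a=a(z)$ and $b=b(z)$. Iterating Lemma 2 gives

$$
(\Delta_k(j,m)-z)^+\le\mathbb E_j\big(\Delta_0(m-S_k^b)-z\big)^+,\qquad (z-\Delta_k(j,m))^+\le z\,\mathbb P_j(m-S_k^a<m_z). \tag{21}
$$

For a state in step 2 we have $a=\mathbf0$. By (21), learning at $m\ge m_z$ loses nothing. Obfuscating at $m<m_z$ loses nothing either, because $\bar\Delta_n(i,m)\le\Delta_0(m)\le z$.

For a state in step 3 we have $\theta_i\ge\mu_a>0=\underline b$. Lemma 4(a) gives $\theta_i<\mu_b$. Hence $I_b(\theta_i)>0$, and $\Lambda_b'(-s)=\theta_i$ for some $s>0$. By (C4), $(\Delta_0(m)-z)^+\le Ce^{sm}$ on $\mathbb Z$. For $m<\hat\chi_n(i)$, inequality (21) bounds the loss by

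$$
Ce^{sm}\max_j\mathbb E_je^{-sS^b_{n-1}}\le Ce^{sm+n\Lambda_b(-s)}\le Ce^{-nI_b(\theta_i)}.
$$

For $m\ge\hat\chi_n(i)$, it bounds the loss by $z\max_j\mathbb P_j(S_{n-1}^a>\theta_in+W)$. This is zero if $\theta_i\ge\overline a$, by Lemma 3(a). Otherwise, (9) and Lemma 4(b) bound it by $Ce^{-nI_a(\theta_i)}\le Ce^{-nI_b(\theta_i)}$.

Every loss with $n>T$ is thus at most $Ce^{-Jn}$, and only the states in step 3 contribute. Summing over $n>T$ proves the theorem. ∎
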